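# Shape-Independent Actuation Effort for Reaction–Diffusion PDEs on Lipschitz Domains: Bounds and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain extension stabilizes a reaction–diffusion equation on all Lipschitz subdomains of a ball with one decay rate and one prefactor, but its bound on the boundary signals depends on the shape. We study when some other choice of input can remove this dependence. The whole boundary is actuated, the initial state is known, and the input is measured in $L^p$ of the boundary, $2\le p\le\infty$. For $p=2$, Dirichlet and Neumann actuation admit a prefactor and an effort that are both independent of the shape. Now suppose that the prescribed rate exceeds the open-loop Dirichlet rate of the ball. Then Robin actuation can require an effort of order $(\text{boundary area})^{1/p}$, and this order is sharp. For Neumann actuation we find the exact range of exponents with bounded effort. For Dirichlet actuation, the effort is bounded for every $p$ in the plane. In three dimensions it is bounded for $p\le3$ and for $p=\infty$, and unbounded for $9\le p<\infty$. The Dirichlet bounds for $2<p<\infty$ allow the prefactor to depend on the shape. They follow from a domain-independent lower bound on the flux of sign-changing eigenfunctions.

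## I. Introduction

Boundary stabilization of reaction–diffusion equations is well developed on any one fixed domain. Backstepping gives explicit laws on intervals and balls [2], [3], and recent work quantifies how the cost of stabilization grows with the decay rate [4]. Much less is known about how that cost depends on the geometry.

The domain-extension method of Vazquez [1] gives a strong result of this kind. It embeds the plant in a ball, simulates the missing region, and restricts the closed loop of the ball. The rate and prefactor are then the same for all embedded Lipschitz domains [1, Thm. 9]. The trace and flux on the physical boundary $\Gamma$ also decay in $L^2(\Gamma)$, but with a constant that depends on $\Gamma$ [1, Cor. 10]. This dependence is real, since the controller restricts one smooth function to a surface of arbitrarily large area.

We ask whether the dependence belongs to the method or to the plant. The answer varies with the actuation type, the norm and the dimension, as Table I shows.

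**Table I.** Least effort in $L^p(\Gamma)$, $2\le p\le\infty$, over all Lipschitz subdomains of a ball. The negative entries are stated under Assumption 9.

| Actuation | Bounded, $n=2$ | Bounded, $n\ge3$ | Unbounded |
|---|---|---|---|
| Dirichlet | all $p$ | $p\le\frac{2n-3}{n-2}$ and $p=\infty$ | $n\ge3$, $9\le p<\infty$ |
| Neumann | all $p$ | $p\le\frac{2(n-1)}{n-2}$ | all other cases |
| Robin | $p=\infty$ | $p=\infty$ | all other cases |

*Relation to boundary estimates for eigenfunctions.* By duality, an effort bound in $L^p$ asks for a lower bound on the boundary data of the slow modes in $L^s$, where $1/p+1/s=1$. For Dirichlet modes and $s=2$, this comes from Rellich's identity [5]; see also [6], [7]. For Neumann modes, $L^2$ lower bounds are known on a fixed smooth domain [8] and on star-shaped planar domains [9]. Those bounds reach high frequencies. Ours concern bounded frequencies and arbitrary shapes.

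For $1<s<2$, the closest results concern functions of one sign. Jones and Wolff [10] use a lower bound on the boundary integral of $|\nabla G|\log|\nabla G|$ for planar Green functions $G$. Agostiniani and Mazzieri [11] treat capacitary potentials for $s\ge(2n-3)/(n-1)$, an exponent that goes back to Stein and Weiss [12]. Stabilization also involves modes that change sign. Their flux can leave a nodal domain through the nodal set, where there is no actuator. We control this loss with the monotonicity formula of Alt, Caffarelli and Friedman [13].

*Contributions.* First, we obtain a common prefactor and a common effort bound for all the positive Neumann and Robin entries of Table I, and for the Dirichlet entries $p=2,\infty$ (Theorem 6). Second, we bound the effort in the remaining positive Dirichlet entries (Theorem 8). Third, we prove the negative entries, which hold for every controller (Theorems 10 and 13). The upper bounds come from compactness, so they provide neither explicit constants nor a closed-form feedback.

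The Dirichlet counterexample follows a scheme of Wolff [14]; see also [15]. He iterated a small perturbation of the half-space that lowers the integral of $|\nabla G|\log|\nabla G|$. That argument leads to failure for some unspecified large $p$. We replace his perturbation by the classical field of a screen with a circular aperture [16], which gives the explicit exponent $9$.

*Organization.* Section II collects the tools. Section III defines the effort and gives its dual description. Sections IV and V prove the upper bounds. Section VI constructs the counterexamples, and Section VII lists what remains open.

## II. Boundary and Gradient Estimates

Fix $n\ge2$ and $R>0$. Let $\mathcal D_R$ be the class of Lipschitz domains $\Omega$ with $\overline\Omega\subset B_R$. We write $\Gamma=\partial\Omega$, $\nu$ for the outer normal, $\|\cdot\|$ for the norm of $L^2(\Omega)$, and $\|\cdot\|_s$ for that of $L^s(\Gamma)$. Functions on $\Omega$ are real and are extended by zero, and $v^\pm=\max(\pm v,0)$.

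### A. Lipschitz domains

We use the following standard facts [17]–[19]. If $v\in H^1(\Omega)$, $\Delta v\in L^2(\Omega)$ and $v|_\Gamma\in H^1(\Gamma)$, then
$$\|\partial_\nu v\|_2\le C\big(\|\Delta v\|+\|v\|_{H^1(\Gamma)}\big),\tag{1}$$
where $C$ depends only on $R$ and the Lipschitz character. If $v|_\Gamma=0$, Rellich's identity holds:
$$\int_\Gamma (x\cdot\nu)|\partial_\nu v|^2=2\int_\Omega (x\cdot\nabla v)\Delta v+(2-n)\int_\Omega|\nabla v|^2.\tag{2}$$
If also $\Delta v$ is bounded, then $\nabla v$ has a nontangential maximal function in $L^2(\Gamma)$ and has the nontangential limit $(\partial_\nu v)\nu$ a.e.

There are smooth domains $\Omega^i\uparrow\Omega$ with uniformly bounded Lipschitz character, and homeomorphisms $\Gamma\to\Gamma^i$ that converge nontangentially to the identity. The normals converge a.e., and the Jacobians converge to $1$ boundedly a.e.

The zero extension of $v\in W^{1,1}(\Omega)$ has total variation $\int_\Omega|\nabla v|+\int_\Gamma|v|$. This gives Maz'ya's inequality [20]:
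$$\|v\|_{L^{n/(n-1)}(\Omega)}\le C_n\Big(\int_\Omega|\nabla v|+\int_\Gamma|v|\Big).\tag{3}$$

Finally, the Dirichlet heat kernel is dominated by the Gaussian. Hence every combination $v$ of Dirichlet eigenfunctions with eigenvalues at most $\Lambda$ satisfies
$$\sup|v|\le C_ne^{\Lambda}\|v\|.\tag{4}$$

### B. The gradient on a nodal set

Let $V_\pm\ge0$ be continuous subharmonic functions on $\mathbb R^d$ with $V_+V_-=0$ and $V_\pm(0)=0$. Put $I_\pm(\rho)=\int_{B_\rho}|\nabla V_\pm|^2|x|^{2-d}$. The theorem of Alt, Caffarelli and Friedman [13] states that $\rho^{-4}I_+(\rho)I_-(\rho)$ is nondecreasing. We need a version that passes to $L^2$ limits with its sharp constant.

**Lemma 1 (Nodal gradient).** *Let $d\ge3$. Let $V$ be locally Lipschitz on $\mathbb R^d$, harmonic where it is nonzero, and smooth near $0$, with $V(0)=0$. Then, for every $r>0$,*
$$|\nabla V(0)|^2\,\|x_1^+\|_{L^2(B_r)}^2\le\|V^+\|_{L^2(B_r)}\|V^-\|_{L^2(B_r)}.$$

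*Proof.* The functions $V^\pm$ are subharmonic. Monotonicity gives $\sqrt{I_+I_-}\ge|\nabla V(0)|^2I_0$, where $I_0$ is the same integral for $x_1^+$.

Let $H_\pm(\rho)$ be the mean of $(V^\pm)^2$ over $\partial B_\rho$. Since $\Delta(V^\pm)^2=2|\nabla V^\pm|^2$, we have $|\mathbb S^{d-1}|(\rho^{d-2}H_\pm)'=2\rho^{d-3}I_\pm$. Therefore
$$\int_{B_r}(V^\pm)^2=\int_0^r(r^2-\rho^2)\rho^{d-3}I_\pm(\rho)\,d\rho .$$
The same identity holds for $x_1^+$, and the Cauchy–Schwarz inequality finishes the proof. ∎

### C. An almost subharmonic function of the gradient

Let $\gamma=1/(n-1)$ and $\eta>0$. Define $F_\eta(z)=0$ for $z\le\eta$ and
$$F_\eta(z)=\int_\eta^z t^{-\gamma}e^{-1/(t-\eta)}\,dt\qquad(z>\eta).$$
This function is smooth, Lipschitz, nondecreasing and unbounded. Moreover,
$$F_\eta(z)\le C_{\eta,s}\,z^{s-1}\quad\text{whenever } s>1\text{ and } s\ge\tfrac{2n-3}{n-1}.\tag{5}$$
The next lemma is an inhomogeneous form of the Stein–Weiss inequality [12].

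**Lemma 2.** *If $v$ is smooth and $f=-\Delta v$, then $\Delta F_\eta(|\nabla v|)\ge-\eta^{-\gamma}(f^2+|\nabla f|)$.*

*Proof.* It suffices to consider a point where $z=|\nabla v|>\eta$. Choose coordinates in which the unit vector $\mathbf e=\nabla v/z$ at that point is the $n$th axis. Then $\partial_iz=v_{in}$ and $\sum_{i<n}v_{ii}=-f-v_{nn}$, so
$$z\Delta z+\nabla v\cdot\nabla f=\sum_{i,k<n}v_{ik}^2+\sum_{i<n}v_{in}^2\ge\gamma|\nabla z+f\mathbf e|^2 .$$
Put $b(z)=e^{-1/(z-\eta)}$. Since $F_\eta''+\gamma F_\eta'/z=z^{-\gamma}b'$,
$$\Delta F_\eta(z)\ge z^{-\gamma}\big(b'|\nabla z|^2-2\gamma b\,z^{-1}|f||\nabla z|-b|\nabla f|\big).$$
Complete the square, and use $b^2\le z^2b'$ and $b,\gamma\le1$. ∎

## III. The Actuation Effort

### A. Plant and effort

Let $\varepsilon,\lambda,c>0$ and $\mu=(\lambda+c)/\varepsilon$. The plant is $u_t=\varepsilon\Delta u+\lambda u$ in $\Omega\in\mathcal D_R$. Its input $U$ acts on all of $\Gamma$ in one of three ways:
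$$u=U,\qquad\partial_\nu u=U,\qquad\partial_\nu u+\beta u=U\quad(\beta>0\text{ fixed}).$$

Let $A=-\Delta$ with the corresponding homogeneous condition. Its eigenvalues are $\theta_1\le\theta_2\le\cdots$, with orthonormal eigenfunctions $e_k$. Let $X=X(\Omega)$ be the span of the $e_k$ with $\theta_k\le\mu$. Put $\mathcal Ov=-\partial_\nu v$ in the Dirichlet case and $\mathcal Ov=v|_\Gamma$ otherwise. The map $\mathcal O:D(A)\to L^2(\Gamma)$ is bounded.

Solutions are understood by transposition. That is, $u$ is locally bounded in time with values in $L^2(\Omega)$, and its Fourier coefficients satisfy
$$\dot u_k=(\lambda-\varepsilon\theta_k)u_k+\varepsilon\int_\Gamma U\,\mathcal Oe_k.\tag{6}$$
From now on, $2\le p\le\infty$ and $1/p+1/s=1$.

**Definition 3 (Effort).** A pair $(M,E)$ is *attainable* on $\Omega$ if every $u_0\in L^2(\Omega)$ admits an input such that, for $t\ge0$,
$$\|u(t)\|\le Me^{-ct}\|u_0\|,\qquad\|U(t)\|_p\le Ee^{-ct}\|u_0\|.$$
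The *effort* $E_p(\Omega)$ is the infimum of all $E$ such that $(M,E)$ is attainable for some finite $M$.

### B. Duality

For $\psi\in X$ and $h\in C([0,1];D(A))$, let $\varphi'+A\varphi=h$ with $\varphi(0)=\psi$. Consider the inequality
$$\|\psi\|\le K\int_0^1\big(\|\mathcal O\varphi(t)\|_s+\|h(t)\|\big)\,dt.\tag{7}$$

**Proposition 4 (Duality).**

*(i) If $\theta_1<\mu$, then $E_p(\Omega)\ge(\mu-\theta_1)/\|\mathcal Oe_1\|_s$.*

*(ii) If (7) holds for all $\psi$ and $h$, then $M=E=(K+1)e^\mu$ is attainable.*

*(iii) For Dirichlet actuation, if (7) holds for all $\psi$ with $h=0$, then $E_p(\Omega)\le2Ke^\mu$.*

*Proof.* (i) Take $u_0=e_1$. Decay at rate $c$ forces $e^{-(\lambda-\varepsilon\theta_1)t}u_1(t)\to0$. By (6),
$$1\le\varepsilon E\|\mathcal Oe_1\|_s\int_0^\infty e^{-\varepsilon(\mu-\theta_1)t}\,dt.$$

For the other two parts, note that $e^{ct/\varepsilon}u(t/\varepsilon)$ solves $y_t=\Delta y+\mu y$. It suffices to steer the heat equation $y_t=\Delta y$ from $u_0$ to $y(1)\perp X$ with an input $g$. We then multiply state and input by $e^{\mu t}$ and switch the input off at $t=1$. From that time on the norm does not increase.

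(ii) The pairs $(\mathcal O\varphi,h)$ form a subspace of $L^1(0,1;L^s(\Gamma)\times L^2(\Omega))$. By (7), the functional $\langle u_0,\varphi(1)\rangle$ is well defined on it, with norm at most $(K+1)\|u_0\|$. The Hahn–Banach theorem gives $g\in L^\infty(0,1;L^p(\Gamma))$ and $y\in L^\infty(0,1;L^2(\Omega))$, each of at most this norm, such that
$$\langle u_0,\varphi(1)\rangle+\int_0^1\!\!\int_\Gamma g(1-t)\,\mathcal O\varphi(t)\,dt=\int_0^1\langle y(1-t),h(t)\rangle\,dt.$$
Taking $\psi=0$ and $h=m(t)e_k$ identifies $y$ as the solution with input $g$. Taking $h=0$ gives $y(1)\perp X$.

(iii) Start the heat equation from zero, with bounded inputs satisfying $\|g(t)\|_p\le2K$. The projections of the states $y(1)$ on $X$ form a convex set. Its support function at $\psi$ is $2K\int_0^1\|\mathcal Oe^{-tA}\psi\|_s\,dt\ge2\|\psi\|$. Since $X$ is finite-dimensional, the convex hull of finitely many points of this set contains the unit ball.

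For $\|u_0\|=1$, the projection of $e^{-A}u_0$ is therefore cancelled by a convex combination of finitely many fixed bounded inputs. The maximum principle gives a finite $M$. ∎

## IV. Shape-Independent Prefactor and Effort

In the following cases, a boundary on which the observation tends to zero disappears from the limit equation.

**Lemma 5 (Vanishing boundary).** *Assume either Dirichlet or Robin conditions with $s=1$, or Neumann conditions with $s\ge s_0:=2(n-1)/n$. Let $\Omega_j\in\mathcal D_R$ and $v_j\in D(A_j)$ satisfy*
$$\|v_j\|+\|A_jv_j\|\le C,\qquad\|\mathcal Ov_j\|_s\to0.$$
*Then $(v_j)$ is precompact in $L^2(\mathbb R^n)$, and $\Delta v_j+A_jv_j\to0$ in distributions on $\mathbb R^n$.*

*Proof.* We drop the index $j$. The energy $\langle Av,v\rangle$ is bounded. For a test function $\chi$,
$$\int_\Omega(v\Delta\chi+\chi Av)=\int_\Gamma(v\,\partial_\nu\chi-\chi\,\partial_\nu v).\tag{8}$$
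In the Dirichlet and Robin cases the right side tends to zero. In the Dirichlet case, $v$ is bounded in $H_0^1(B_R)$, which gives compactness. In the Robin case the energy controls $\int_\Gamma v^2$, so $v$ and $v^2$ are bounded in $BV(\mathbb R^n)$. The sequence is then precompact in $L^1$ and bounded in $L^{2n/(n-1)}$, hence precompact in $L^2$.

In the Neumann case, choose $\delta=\delta_j\to0$ with $\delta^{1-s}\|v\|_s^s\to0$. Write $v=v'+v''$, where $v'$ is $v$ truncated at the levels $\pm\delta$. Then
$$\int_\Omega|\nabla v'|^2=\langle Av,v'\rangle\le C\delta,\qquad\int_\Gamma|v''|\le\delta^{1-s}\|v\|_s^s .$$
The left side of (8) equals
$$\int_\Omega(v'\Delta\chi+\nabla v'\cdot\nabla\chi)+\int_\Gamma v''\partial_\nu\chi,$$
which tends to zero. Also $v''$ is bounded in $BV(\mathbb R^n)$, so $(v_j)$ is precompact in $L^1$.

For $L\ge1$, apply (3) to $((|v|-L)^+)^{s_0}$. Hölder's inequality gives
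$$\|(|v|-L)^+\|^{s_0}\le C|\{|v|>L\}|^{1/n}+C\|v\|_s^s\le CL^{-2/n}+o(1).$$
This upgrades compactness from $L^1$ to $L^2$. ∎

**Theorem 6 (Common prefactor and effort).** *In each of the following cases, a single pair $(M,E)$ is attainable on every $\Omega\in\mathcal D_R$:*

*(i) Neumann actuation, with $n=2$ or $p\le2(n-1)/(n-2)$;*

*(ii) Dirichlet or Robin actuation, with $p=\infty$;*

*(iii) Dirichlet actuation, with $p=2$.*

*Proof.* By Proposition 4(ii), it suffices to prove (7) with a common $K$. If this fails, there are $\Omega_j,\psi_j,h_j$ with $\|\psi_j\|=1$ for which the integral in (7) tends to zero.

For $m\in C_c^\infty(0,1)$, put $v_j[m]=\int m\varphi_j\,dt$ and $\hat m(\theta)=\int m(t)e^{-\theta t}dt$. With errors measured in $L^2$,
$$v_j[m]=\hat m(A_j)\psi_j+o(1),\quad A_jv_j[m]=v_j[m']+o(1),\quad\|\mathcal Ov_j[m]\|_s\to0.\tag{9}$$

In cases (i) and (ii), Lemma 5 applies to $v_j[m]$. Every weak limit of $\varphi_j$ therefore solves the heat equation on $(0,1)\times\mathbb R^n$. It is analytic in $x$ and has bounded support, so it vanishes. By compactness, $v_j[m]\to0$ in $L^2$. But if $m\ge0$ and $\int m=1$, then (9) gives $\|v_j[m]\|\ge e^{-\mu}-o(1)$, a contradiction.

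In the Dirichlet case, $\dim X(\Omega_j)\le\dim X(B_R)$. Pass to a subsequence along which this dimension is constant, the eigenvalues in $X(\Omega_j)$ converge, and the coefficients of $\psi_j$ converge. Choose a limit eigenvalue $\theta$ that carries a nonzero limit coefficient. Domain monotonicity gives $\theta>0$. Choose $m$ such that $\hat m(\theta)=1$ and $\hat m$ vanishes at the other limit eigenvalues. After normalization, (9) gives functions with
$$\|v_j\|=1,\qquad\|(A_j-\theta)v_j\|\to0,\qquad\|\partial_\nu v_j\|_s\to0.\tag{10}$$
The right side of (2) then tends to $n\theta+(2-n)\theta=2\theta$. For $s=2$ the left side tends to zero, which proves (iii). ∎

The derivation of (10) is valid for every $s$. When $h_j=0$, it gives $v_j\in X(\Omega_j)$.

## V. Dirichlet Actuation Beyond the Rellich Exponent

For $s<2$, identity (2) no longer excludes (10). We show instead that the limit of $v_j$ solves the Helmholtz equation across its zero set. The blow-up and touching arguments are in the style of two-phase free boundary theory [21].

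### A. A uniform lower bound on the flux

**Proposition 7.** *Let $1<s\le2$ and $s\ge(2n-3)/(n-1)$. Under Dirichlet conditions, no sequence $v_j\in X(\Omega_j)$ with $\Omega_j\in\mathcal D_R$ satisfies (10). In particular, all normalized eigenfunctions with eigenvalue at most $\mu$ satisfy $\|\partial_\nu e_k\|_s\ge c_0(n,R,\mu,s)>0$.*

*Proof.* Suppose that such a sequence exists.

*Step 1: smooth domains.* Fix $j$, write $v=v_j$, and use the domains $\Omega^i$ of Section II-A. Their Dirichlet resolvents converge in norm to that of $\Omega_j$. Hence there are combinations $v^i$ of eigenfunctions of $\Omega^i$, with eigenvalues at most $\mu+1$, such that $v^i\to v$ and $A^iv^i\to Av$ in $L^2$.

Nontangential convergence gives $\|v\|_{H^1(\Gamma^i)}\to0$ and $\int_{\Gamma^i}|\partial_\nu v|^s\to\int_\Gamma|\partial_\nu v|^s$. By (1), $\|\partial_\nu(v^i-v)\|_{L^2(\Gamma^i)}\to0$. After replacing $\mu$ by $\mu+1$, we may thus assume that every $\Omega_j$ is smooth.

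*Step 2: the basic inequality.* Put $f_j=A_jv_j$. Along a subsequence, $v_j\to w$ weakly in $H^1(\mathbb R^n)$, strongly in $L^2$, and a.e. Then $\|w\|=1$ and $f_j\to\theta w$ in $L^2$. We now drop $j$ where possible; constants do not depend on it.

By (4), $|v|+|f|+|\Delta f|\le C$ in $\Omega$. Both $v$ and $f$ vanish on $\Gamma$. Hence, on $\mathbb R^n$,
$$\Delta v^\pm\ge-C,\qquad\Delta(f^2)\ge2|\nabla f|^2-C\mathbf 1_\Omega.\tag{11}$$
The first inequality bounds the total mass of $\Delta v_j$. Convolution with the gradient of the Newtonian kernel then shows that $\nabla v_j\to\nabla w$ in $L^1$. The second inequality gives
$$\int_{B_r(x)}|\nabla f|^2\le Cr^{n-2}\qquad(r\le1).\tag{12}$$

Let $Z=\{x\in\Omega:v=0,\ \nabla v\ne0\}$ and $F=F_\eta(|\nabla v|)$. On the support of $F$, the boundary of $\{v>0\}$ is smooth and lies in $Z\cup\Gamma$. Let $a\ge0$ be smooth on the closure of $\{v>0\}$ and zero on its boundary. Green's formula and Lemma 2 give
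$$-\int_{v>0}F\Delta a\le\int_{\partial\{v>0\}}F|\nabla a|\,d\sigma+C_\eta\int_{v>0}a\,(1+|\nabla f|).\tag{13}$$
By (5) and (10), for every fixed $\eta$,
$$\int_\Gamma F|\nabla v|\,d\sigma\to0.\tag{14}$$

*Step 3: the nodal set.* The function $V(x,y)=(\cosh(y\sqrt A)v)(x)$ is harmonic on $\Omega\times\mathbb R$ and vanishes on its boundary. By (10), it converges to $\cosh(y\sqrt\theta)\,w(x)$ in $L^2(\mathbb R^n\times(-1,1))$.

Let $\mathbb B(x,r)$ be the ball of $\mathbb R^{n+1}$ with center $(x,0)$ and radius $r$. Regarding $w$ as independent of $y$, define
$$N(w;x,r)^2=\frac{\|w^+\|_{L^2(\mathbb B(x,r))}\,\|w^-\|_{L^2(\mathbb B(x,r))}}{\|x_1^+\|^2_{L^2(\mathbb B(0,r))}}.$$
For each fixed $r\le1$, Lemma 1 gives, uniformly in $x\in Z_j$,
$$|\nabla v_j(x)|\le\cosh(r\sqrt\theta)\,N(w;x,r)+o(1).\tag{15}$$
Taking $r=1$, we find $\eta_0$ such that $|\nabla v_j|\le\eta_0$ on $Z_j$ for all $j$.

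*Step 4: the limit is Lipschitz.* In this step we take $\eta=\eta_0$, so that $Z$ contributes nothing to (13).

First let $a=v(2L-v)$, with $L\ge\sup_j\sup|v_j|$. Then $-\Delta a=2|\nabla v|^2+2(L-v)f$. Apply (13) to $v$ and to $-v$, and use $F\le C|\nabla v|$, (12) and (14). This gives $\int F|\nabla v|^2\le C$. Since $F_\eta$ is unbounded, the functions $|\nabla v_j|^2$ are uniformly integrable. Thus $v_j\to w$ strongly in $H^1$. Testing the equation with $\chi v_j$ and passing to the limit gives
$$\int\nabla w\cdot\nabla(\chi w)=\theta\int\chi w^2\quad\text{for every Lipschitz }\chi.\tag{16}$$

Next let $\rho$ be any smooth probability density supported in $B_{2R}$, and let $P>0$ be its Green potential in $B_{3R}$. The constants in the rest of this step do not depend on $\rho$. We have $\int P\le C$, and (11) gives
$$2\int P|\nabla f|^2\le-\int\rho f^2+C\le C.$$
For $\delta>0$, take
$$a=H(P,v),\qquad H(P,t)=\frac{Pt}{t+\delta P}.$$
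The function $H$ is concave, with $H\le P$, $0\le H_t\le1/\delta$ and $H_P=t^2/(t+\delta P)^2$. Hence $-\Delta a\ge H_P\rho+H_tf$. Since $F\le C|\nabla v|^2$, (13) and (14) give
$$\int_{v>0}FH_P\,\rho\le o(1)+C+C\int_{v>0}H_t|\nabla v|^2 .$$
Testing $-\Delta v=f$ with $a$ gives
$$\int_{v>0}H_t|\nabla v|^2=\int_{v>0}af-\int_{v>0}H_P\nabla P\cdot\nabla v,$$
and the first term on the right is at most $C$. Let $j\to\infty$ and then $\delta\to0$. Then $H_P(P,v^+)$ tends to $\mathbf 1_{\{w>0\}}$, and the second term tends to $-\int\nabla P\cdot\nabla w^+=-\int\rho w^+\le0$. Therefore
$$\int_{w>0}F_\eta(|\nabla w|)\,\rho\le C.$$
The same bound holds for $-w$. As $\rho$ is arbitrary, $\nabla w$ is bounded. Thus $w$ is Lipschitz, and (16) shows that
$$\Delta w+\theta w=0\quad\text{in the open set }\{w\ne0\}.\tag{17}$$

*Step 5: blow-ups.* Let $w(x_0)=0$. A *blow-up* is a locally uniform limit $W$ of $w_r=w(x_0+r\,\cdot)/r$ along a sequence $r\to0$. By (11), the measures $\Delta w_r$ are locally bounded, so the gradients converge in $L^1_{\rm loc}$. The functions $W^\pm$ are subharmonic, and $W$ is harmonic where it is nonzero. A limit of dilations $W(\ell\,\cdot)/\ell$ is again a blow-up, by a diagonal argument.

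Fix any $\eta,\ell>0$ and $0\le\chi\in C_c^\infty(\mathbb R^n)$. We claim that
$$-\int F_\eta(|\nabla W|)\big(2\nabla\chi\cdot\nabla W^++W^+\Delta\chi\big)\le F_\eta\Big(\sup_{x\in\operatorname{supp}\chi}N(W;x,\ell)\Big)\int W^-\Delta\chi.\tag{18}$$
Put $\chi_r=\chi((\cdot-x_0)/r)$ and use (13) with $a=\chi_rv$. The nonnegative measure $\Delta v^-+C$ equals $|\nabla v|\,d\sigma$ on $Z$, so
$$\int_Z\chi_r|\nabla v|\,d\sigma\le\int v^-\Delta\chi_r+Cr^n.$$
Bound $F$ on $Z$ by (15) with radius $r\ell$, and use (14) on $\Gamma$.

The remaining terms are $\int_{v>0}\chi_rFf$ and $\int\chi_rv^+(1+|\nabla f|)$. As $j\to\infty$, both are $O(r^n)$. This follows from the Lipschitz bound, from $|w|\le Cr$ on the support of $\chi_r$, and from (12) with the Cauchy–Schwarz inequality. Let $j\to\infty$, divide by $r^{n-1}$, and let $r\to0$. This proves (18).

*Step 6: no convex kink.* We claim that there are no $x_0\in\{w=0\}$, orthonormal coordinates, and numbers $a_+>a_->0$ such that
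$$w(x_0+x)\ge a_+x_n^+-a_-x_n^--o(|x|).\tag{19}$$

Otherwise a blow-up is positive and harmonic in $\{x_n>0\}$. By the Herglotz representation, it equals $\alpha x_n$ plus a Poisson integral there. The Poisson integral is $o(|x|)$ at infinity along each interior ray. Dilating, we obtain a blow-up $W$ equal to $\alpha x_n$ for $x_n\ge0$, where $\alpha\ge a_+$.

In the lower half-space, define
$$m_\pm(r)=\frac1r\int_{\mathbb S^{n-1}\cap\{\omega_n<0\}}W^\pm(r\omega)\,|\omega_n|\,d\omega .$$
These functions are bounded. Green's formula gives, for a.e. $r$,
$$r^{n+1}m_\pm'(r)=\int_{B_r\cap\{x_n<0\}}|x_n|\,d(\Delta W^\pm)\ge0.$$
After a further limit of dilations, $m_\pm$ are therefore constant. Then $W^\pm$ are harmonic in the lower half-space. They are Lipschitz and vanish on its boundary, so they are linear there. We have found a blow-up
$$W=\alpha x_n^+-\alpha'x_n^-,\qquad\alpha'\le a_-<\alpha .$$

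Use (18) with $\eta<\alpha$ and $\int_{x_n=0}\chi=1$. The upper half-space contributes $\alpha F_\eta(\alpha)>0$ to the left side. If $\alpha'\le0$, the lower half-space contributes $|\alpha'|F_\eta(|\alpha'|)\ge0$ and the right side is zero, which is impossible. If $\alpha'>0$, then $N(W;x,\ell)\to\sqrt{\alpha\alpha'}$ locally uniformly as $\ell\to\infty$. We obtain
$$\alpha F_\eta(\alpha)\le\alpha'F_\eta\big(\sqrt{\alpha\alpha'}\big),$$
which is impossible because $\alpha'<\alpha$. This proves the claim.

*Step 7: the equation holds everywhere.* Suppose that a quadratic polynomial $Q$ touches $w$ strictly from below at $x_0$, with $\Delta Q+\theta w(x_0)>0$. By (17), $w(x_0)=0$. Hence $\Delta Q>\theta|w|$ on a small closed ball $B$ about $x_0$.

If $\nabla Q(x_0)\ne0$, shrink $B$ so that $\nabla Q\ne0$ on it, and put $Q_\delta=Q$. Otherwise we use a device from [22]. Take an eigenvector $\mathbf e$ of $D^2Q$ with positive eigenvalue, and put $Q_\delta=Q+\delta|(x-x_0)\cdot\mathbf e|$.

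Let $G(t)=t+\delta t^+$, and let $\tau$ be the largest constant with $G(Q_\delta+\tau)\le w$ on $B$. For small $\delta>0$, contact occurs at an interior point $x_1$. In the second case, replace the absolute value by a branch $\pm(x-x_0)\cdot\mathbf e$ that agrees with it at $x_1$. The derivative of the resulting polynomial along $\pm\mathbf e$ is positive at $x_1$.

In both cases we obtain a polynomial $Q_1$ such that $\Delta Q_1=\Delta Q$, $\nabla Q_1(x_1)\ne0$, and $G(Q_1)$ touches $w$ from below at $x_1$. If $w(x_1)\ne0$, then (17) gives $-\theta w(x_1)\ge\Delta Q$, which is false. If $w(x_1)=0$, then (19) holds at $x_1$ with $a_+=(1+\delta)a_-$, contrary to Step 6.

The same argument applies to $-w$. So $w$ is a viscosity solution, and hence a classical solution, of $\Delta w+\theta w=0$ on $\mathbb R^n$. It is analytic and has compact support. This contradicts $\|w\|=1$. ∎

### B. The effort bound

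**Theorem 8 (Dirichlet effort).** *Consider Dirichlet actuation and $2\le p<\infty$. If $n=2$, or if $p\le(2n-3)/(n-2)$, then $\sup_{\Omega\in\mathcal D_R}E_p(\Omega)<\infty$.*

*Proof.* The conjugate exponent $s$ satisfies the hypotheses of Proposition 7. If (7) with $h=0$ had no common constant, the proof of Theorem 6 would give (10) with $v_j\in X(\Omega_j)$. This is excluded, so Proposition 4(iii) applies. ∎

## VI. Domains That Require Unbounded Effort

**Assumption 9.** The first Dirichlet eigenvalue of $B_R$ is less than $\mu$.

Without this assumption, zero Dirichlet input already gives the rate $c$ on every domain in $\mathcal D_R$. Under it, fix $R_0<R$ such that the first Dirichlet eigenvalue $\theta_*$ of $B=B_{R_0}$ is less than $\mu$. For all three boundary conditions, $\Omega\supset B$ implies $\theta_1\le\theta_*$.

### A. Neumann and Robin actuation

**Theorem 10.** *Let Assumption 9 hold.*

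*(i) For Neumann actuation, $n\ge3$ and $p>2(n-1)/(n-2)$, the effort is unbounded on $\mathcal D_R$.*

*(ii) For Robin actuation and $p<\infty$, we have $E_p(\Omega)\le C|\Gamma|^{1/p}$ on $\mathcal D_R$. There are star-shaped domains $\Omega_S\in\mathcal D_R$ with $|\Gamma_S|\to\infty$ and $E_p(\Omega_S)\ge C^{-1}|\Gamma_S|^{1/p}$.*

*Proof.* (i) On a ball of radius $r$, we have $\theta_1=0$ and $\|e_1\|_s=Cr^{(n-1)/s-n/2}$. This tends to zero with $r$, and Proposition 4(i) applies.

(ii) The upper bound follows from Theorem 6(ii) and Hölder's inequality. For the lower bound, let $S$ be large and let $\mathcal N$ be a finite $S^{-2}$-dense subset of the unit sphere. Put $a(\omega)=S\operatorname{dist}(\omega,\mathcal N)$, with geodesic distance, and
$$\Omega_S=\{r\omega:\ 0\le r<R_0+a(\omega)\}.$$
Then $0\le a\le1/S$ and $|\nabla a|=S$ a.e. The surface measure of $\Gamma_S$ is thus comparable to $S\,d\omega$.

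Let $e=e_1\ge0$ and $Y=\beta\int_\Gamma e^2+\int_{\Omega_S\setminus B}|\nabla e|^2$. Integration along radii gives
$$\int_{\partial B}e^2\le CY/S,\qquad\int_{\Omega_S\setminus B}e^2\le CY/S^2.$$
Let $\tilde e$ be harmonic in $B$ and equal to $e$ on $\partial B$. Then $\|\tilde e\|_{L^2(B)}\le C\sqrt{Y/S}$, and
$$\theta_*-Y\ge\int_B|\nabla e|^2\ge\theta_*\int_B(e-\tilde e)^2\ge\theta_*\big(1-CY/S^2-C\sqrt{Y/S}\big).$$
Hence $Y\le C/S$. Also $\beta\int_\Gamma e=\theta_1\int_{\Omega_S}e\le C$. Interpolation gives
$$\|e\|_s\le\|e\|_1^{1-2/p}\|e\|_2^{2/p}\le CS^{-1/p},$$
and Proposition 4(i) finishes the proof. ∎

*Consequences for domain extension.* Start the controller of [1] on $\Omega_S$ from a fixed state supported in $B$, with zero virtual state. The trajectory $v$ on the target ball does not depend on $S$. At every $t>0$ at which $v(t)$ is not identically zero on $\partial B$, the Dirichlet input has $L^p$ norm of order $|\Gamma_S|^{1/p}$. Theorems 6 and 8 show that other inputs avoid this growth in the stated ranges.

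The trace and the flux cannot both avoid it, because their sum is a Robin input. If trajectories decaying at rate $c$ satisfy $\|u\|_2+\|\partial_\nu u\|_2\le Ee^{-ct}\|u_0\|$ for all $u_0$ and all $t>0$, then $E\ge C^{-1}|\Gamma_S|^{1/2}$.

### B. A screen with a circular aperture

Write $x=(x',x_3)\in\mathbb R^3$. The oblate spheroidal coordinates
$$x_3=\xi\zeta,\qquad|x'|^2=(1+\xi^2)(1-\zeta^2),\qquad\xi\in\mathbb R,\quad0<\zeta\le1,$$
cover the complement of the screen $\{x_3=0,\ |x'|\ge1\}$. The classical aperture potential [16] is
$$\Phi=\zeta\,h(\xi),\qquad h(\xi)=\frac\xi2+\frac{1+\xi\arctan\xi}{\pi}.$$
It is harmonic because $((1+\xi^2)h')'=2h$. We have $h,h'>0$ and $h(\xi)=\xi+h(-\xi)$, and $h(\xi)\sim1/(3\pi\xi^2)$ as $\xi\to-\infty$. Moreover,
$$|\nabla\Phi|^2=\frac{Q}{\xi^2+\zeta^2}>0,\qquad Q=(1+\xi^2)\zeta^2h'^2+(1-\zeta^2)h^2.$$

**Lemma 11 (Aperture).** *Let $1<s\le9/8$. For all sufficiently small $t>0$,*
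$$I(t):=\int_{\Phi=t}\big(|\nabla\Phi|^s-|\nabla\Phi|\big)\,d\sigma<0.$$

*Proof.* Put $q=s-1$. The level set is $\zeta=t/h(\xi)$. After integration in the angle, the volume element is $2\pi(\xi^2+\zeta^2)\,d\xi\,d\zeta$. The coarea formula gives
$$I(t)=2\pi\int_{h(\xi)>t}\big(|\nabla\Phi|^q-1\big)\frac Qh\,d\xi .$$
Uniformly in $\zeta$, we have $Q\le Ch^2$ and $|\nabla\Phi|\le Ch/|\xi|$, and $|\nabla\Phi|=1+O(\xi^{-3})$ as $\xi\to+\infty$. Put $\kappa=h/|\xi|$. Dominated convergence as $t\to0$ gives
$$I(t)\to I_0=2\pi\int_{\mathbb R}(\kappa^s-\kappa)|\xi|\,d\xi .$$
This expression is convex in $s$ and vanishes at $s=1$. It suffices to prove that it is negative at $s=9/8$.

Integrate by parts using $\xi|\xi|\kappa'=-1/(\pi(1+\xi^2))$. The boundary terms at $0$ and $\pm\infty$ vanish. The substitution $\xi=-\cot\vartheta$ then gives
$$I_0=s\int_0^\pi\kappa^q\,d\vartheta-\pi,\qquad\kappa=\frac{\sin\vartheta-\vartheta\cos\vartheta}{\pi|\cos\vartheta|}.$$
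The product formula for the Bessel function $J_{3/2}$ reads
$$\sin\vartheta-\vartheta\cos\vartheta=\frac{\vartheta^3}3\prod_k\Big(1-\frac{\vartheta^2}{j_k^2}\Big),\qquad j_k>\pi,\quad\sum_kj_k^{-2}=\frac1{10}.$$
The product is therefore at most $e^{-\vartheta^2/10}$ on $[0,\pi]$. With $\vartheta=\pi x$ and $b=\pi^2/80$, we get $\kappa^{1/8}\le G(x)W(x)$, where
$$G(x)=(\pi^2/3)^{1/8}x^{3/8}e^{-bx^2},\qquad W(x)=|\cos\pi x|^{-1/8}.$$

The function $G$ is concave on $[0,1]$, because $G''/G\le4b^2-2b<0$. The weight $W-1$ is nonnegative and symmetric about $1/2$. Hence
$$\int_0^1GW\le\int_0^1G+G(\tfrac12)\Big(\int_0^1W-1\Big).$$
Using $e^{-y}\le1-y+y^2/2$ in the first integral, we have
$$\int_0^1G\le\Big(\frac{\pi^2}3\Big)^{1/8}\Big(\frac8{11}-\frac{8b}{27}+\frac{4b^2}{43}\Big)<0.8033,$$
$$G(\tfrac12)<0.8678,\qquad\int_0^1W=\frac{\Gamma(7/16)}{\sqrt\pi\,\Gamma(15/16)}<1.0983,$$
where $\Gamma(\cdot)$ is Euler's function. Thus $\int_0^1GW<0.8887<8/9$, and $I_0<0$. ∎

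**Lemma 12 (Periodic wall).** *Let $n\ge3$ and $1<s\le9/8$. There are $L>t>0$ and a smooth domain $D$, $L$-periodic in $x'\in\mathbb R^{n-1}$, with $\{x_n>t\}\subset D\subset\{x_n>-L\}$ and the following properties.*

*(i) There is a smooth periodic function $\Phi_L$ on $\overline D$, without critical points, such that $\Phi_L=t$ on $\partial D$, $\Phi_L>t$ in $D$, and $\{\Phi_L>L\}=\{x_n>L\}$.*

*(ii) There is a periodic harmonic function $\Psi$ on $D$, vanishing on $\partial D$, such that $\Psi-x_n$ is bounded and*
$$\varrho:=L^{1-n}\int_{\text{one period of }\partial D}|\nabla\Psi|^s\,d\sigma<1.$$

*Proof.* It suffices to treat $n=3$ and take the product with $\mathbb R^{n-3}$. Fix $t$ with $I(t)<0$. The part of $\{\Phi>t\}$ in $x_3\le0$ is bounded.

For $x_3>0$, the function $\Phi-x_3=\zeta h(-\xi)$ is positive, is $O(|x|^{-2})$, and vanishes on the screen. By odd reflection, its derivatives of order $k$ are $O(|x|^{-2-k})$ at infinity.

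Take a smooth cutoff $0\le\chi\le1$, equal to $1$ for $|x|\le1/4$ and to $0$ for $|x|\ge1/3$. For large $L$, put
$$\Phi_L=x_3+\chi(x/L)(\Phi-x_3)\quad(x_3>0),\qquad\Phi_L=\Phi\quad(x_3\le0).$$
Restrict $\Phi_L$ and the set $D=\{\Phi_L>t\}$ to the column $|x_1|,|x_2|\le L/2$, and repeat them periodically. Where $|x|\ge L/4$ in this column, $\nabla\Phi_L=\nabla x_3+O(L^{-3})$ on $\overline D$. This gives (i), and $\partial D$ is smooth uniformly in $L$. Moreover, $|\Delta\Phi_L|\le CL^{-4}\mathbf 1_{\{x_3<L\}}$.

Let $\phi$ be the bounded periodic solution of $\Delta\phi=-\Delta\Phi_L$ in $D$ that vanishes on $\partial D$. Comparison with a function of $x_3$ alone gives $|\phi|\le CL^{-3}(x_3+C)$. Boundary estimates at unit scale then give $|\nabla\phi|\le CL^{-3}$ on $\partial D$.

Put $\Psi=\Phi_L-t+\phi$, which is positive in $D$ by the maximum principle. One period of $\partial D$ has area $O(L^2)$ and carries the flux $\int|\nabla\Psi|=L^2$. Therefore
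$$\int_{\text{one period}}|\nabla\Psi|^s\,d\sigma=L^2+I(t)+o(1)\qquad(L\to\infty).$$
This proves (ii) for large $L$. ∎

### C. Dirichlet actuation

**Theorem 13 (Dirichlet obstruction).** *Let Assumption 9 hold, $n\ge3$ and $9\le p<\infty$. There are smooth domains $\Omega_j\in\mathcal D_R$, containing $B$ and diffeomorphic to a ball, such that $E_p(\Omega_j)\to\infty$ for Dirichlet actuation.*

*Proof.* Here $1<s\le9/8$. Let $\Omega\in\mathcal D_R$ be smooth and contain $\overline B$. Let $T$ solve $-\Delta T=1$ in $\Omega$ with $T=0$ on $\Gamma$. We construct nearby domains on which $\int_\Gamma|\partial_\nu T|^s$ is smaller by a fixed factor.

For small $\delta>0$, divide $\Gamma$ into pieces of diameter at most $\delta^{1/2}$, such that the $2\delta^{3/4}$-neighborhood of their edges has area $o(1)$. Choose a smooth $\tau:\Gamma\to[t,L]$ with $|\nabla^k\tau|\le C_k\delta^{-3k/4}$. We take $\tau=L$ near the edges, and $\tau=t$ at distance more than $\delta^{3/4}$ from them.

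Over each piece use coordinates $(x',d)$. Here $d$ is the signed distance to $\Gamma$, positive inside, and $x'$ is the projection of the nearest boundary point on a fixed tangent plane of the piece. Define $\Omega_\delta$ near $\Gamma$ by
$$(x',d)/\delta\in D,\qquad\Phi_L\big((x',d)/\delta\big)>\tau(x'),$$
and include all points with $d>L\delta$.

Near the edges this condition reads $d>L\delta$, so the definitions agree. By Lemma 12(i), the boundary $\Gamma_\delta$ is uniformly smooth at scale $\delta$. Deforming $\tau$ to the constant $L$ shows that $\Omega_\delta$ is diffeomorphic to $\Omega$.

The domain $\Omega_\delta$ lies between the parallel domains $\{d>L\delta\}$ and $\{d>-L\delta\}$. By comparison, the corresponding function $T_\delta$ satisfies $|T_\delta-T|\le C\delta$. Boundary estimates at scale $\delta$ give $|\nabla T_\delta|\le C$ on $\Gamma_\delta$. The part of $\Gamma_\delta$ over the neighborhood of the edges therefore contributes $o(1)$ to $\int_{\Gamma_\delta}|\nabla T_\delta|^s$.

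Now take any sequence of period cells outside that neighborhood, with corners $x_\delta\to x_0\in\Gamma$. By Schauder estimates, after rotation and along a subsequence, $T_\delta(x_\delta+\delta\,\cdot)/\delta$ converges locally in $C^1$ up to the boundary. The limit is harmonic in $D$, vanishes on $\partial D$, and differs from $|\nabla T(x_0)|\,x_n$ by a bounded function. Since $D$ lies in a half-space, the maximum principle identifies it as $|\nabla T(x_0)|\,\Psi$. The sequence of cells was arbitrary, so the approximation is uniform over the cells. Summing over them gives
$$\int_{\Gamma_\delta}|\partial_\nu T_\delta|^s\to\varrho\int_\Gamma|\partial_\nu T|^s.$$

Start from a ball strictly between $B$ and $B_R$, and iterate. At each stage choose $\delta$ so small that the new domain contains $\overline B$, belongs to $\mathcal D_R$, and multiplies the integral by at most $(1+\varrho)/2$. The resulting domains satisfy $\|\partial_\nu T_j\|_s\to0$.

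Their first eigenvalues are at most $\theta_*$. By (4) and the maximum principle, $0\le e_1\le CT_j$. Hence $\|\partial_\nu e_1\|_s\to0$, and Proposition 4(i) gives $E_p(\Omega_j)\to\infty$. ∎

## VII. Conclusions

The shape independence that domain extension provides for the state extends only in part to the actuation signal. In the $L^2$ norm used in [1], it holds for Dirichlet and Neumann inputs and fails for Robin inputs. For Dirichlet actuation in dimension three or more, the exponents with bounded effort do not form an interval. On the domains of Theorem 13, the efforts $E_2$ and $E_\infty$ stay bounded while $E_p$ diverges.

Three questions are left open. The first is the Dirichlet range $(2n-3)/(n-2)<p<9$ for $n\ge3$; we do not claim that either endpoint is optimal. The second is whether the prefactor in Theorem 8 can also be made independent of the shape for $p>2$. This would follow from Proposition 7 without the condition $v_j\in X(\Omega_j)$. The third is whether a closed-form feedback attains the bounds of Theorem 6 for finite $p$.
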